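# A Short Convergence Proof for PCA Based on L1-norm Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Kwak's theorem that the PCA-L1 procedure converges to a local maximum point of the L1 dispersion. Instead of following the objective function, the proof selects the longest signed sum of samples that the procedure computes and observes that this sum can only be followed by itself. The same observation covers the random perturbation step. If the first iteration is defined, no sample is zero, and the perturbations are small and random in a sense specified below, the procedure stops at a strict local maximum point with probability one. Zero samples and Gaussian perturbations are each treated as well.

**Index Terms**

PCA-L1, L1-norm, principal component analysis, finite convergence, local optimality.

## I. Introduction

A common way to make principal component analysis (PCA) less sensitive to outliers is to maximize the sum of the absolute projections of the samples rather than the sum of their squares. For this problem Kwak [1] introduced the PCA-L1 procedure, which repeatedly flips the samples toward the current direction and adds them up. When it stalls at a direction orthogonal to a sample, it perturbs that direction at random. The main theorem of [1] states that the procedure converges to a local maximum point.

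In [1], convergence was inferred from a chain of inequalities showing that the objective function does not decrease. That chain does not cover the perturbation, which can lower the objective function, and it was not shown that the perturbations come to an end.

In [2], Kim and Klabjan recast the problem as finding the boundary point of a polytope nearest to the origin, and obtained finite convergence for a kernel version of the iteration. In [3], Yang treated the iteration as a conditional subgradient method and proved that it reaches a first-order stationary point in finitely many steps. Both works study the iteration without the perturbation. However, that iteration can stall at a point which is not a local maximum.

In [4] and [5], Markopoulos *et al.* showed that the global problem amounts to finding the longest of all signed sums of the samples, and that this sum is a fixed point of the iteration (see also [2]). This is the idea closest to the present proof. Here the same extremal choice is made among only those sums that occur in a given run. The inequality applied to this choice is of a standard type, familiar from energy arguments for threshold networks [6] and from the generalized power method [7]. The final neighborhood argument is Kwak's. No result from these works is assumed.

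Section II states the problem, the procedure and the assumptions. Section III gives the proof, an example and an extension. Section IV compares the proof with earlier ones, and Section V concludes.

## II. Problem formulation

Let $x_1,\dots,x_n\in\mathbb{R}^d$ be the samples, which need not be centered, and let $\|\cdot\|$ be the L2-norm. The problem is to maximize

$$f(w)=\sum_{i=1}^n |w^Tx_i| \quad\text{subject to}\quad \|w\|=1.$$

Define the *polarity* $p_i(w)$ to be $-1$ if $w^Tx_i<0$ and $+1$ otherwise, and put $s(w)=\sum_i p_i(w)x_i$. Comparing term by term, for all $u$ and $w$ we have

$$u^Ts(w)\le f(u),\quad\text{with equality iff } p_i(w)\,u^Tx_i\ge 0 \text{ for all } i. \tag{1}$$

In particular, $u^Ts(u)=f(u)$. In this notation the procedure of [1] reads as follows.

**(Algorithm: PCA-L1)**

1. Start from a unit vector $w(0)$, with $t=0$.
2. Compute the polarities of $w(t)$.
3. Form the *sum* $v=s(w(t))$, increase $t$ by one, and put $w(t)=v/\|v\|$.
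4. Take the first action that applies:
   - a. If $w(t)\ne w(t-1)$, return to Step 2.
   - b. If $w(t)$ is orthogonal to some sample, add a small random vector $\Delta w$ to it, normalize, and return to Step 2.
   - c. Stop and output $w(t)$.

The words "small" and "random" are not defined in [1], and Step 3 presupposes a nonzero sum. We make these points precise as follows.

- **(A1) Start.** The first iteration is defined, that is, $s(w(0))\ne0$.
- **(A2) Small.** A perturbation of $w$ preserves the sign of every nonzero $w^Tx_i$.
- **(A3) Random.** There is $c>0$ such that, at each perturbation and for each $x_j\neq0$, the event $\Delta w^Tx_j<0$ has probability at least $c$ given the past.

Condition (A1) holds whenever $f(w(0))>0$. Condition (A2) holds for all $\Delta w$ in a small ball that depends only on the data, because Step 3 can produce only finitely many vectors. It also ensures $w+\Delta w\ne0$, because a unit vector in the span of the samples has some $w^Tx_i\neq0$. Condition (A3) holds with $c=1/2$ for independent, uniformly distributed directions.

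Under (A3), any given $k$ consecutive perturbations all have $\Delta w^Tx_j\ge0$ with probability at most $(1-c)^k$. Hence, outside an event of probability zero, a run with infinitely many perturbations has $\Delta w^Tx_j<0$ infinitely often for every $x_j\ne0$. This is the only way (A3) is used.

## III. Solution: the longest sum

### A. Convergence of PCA-L1

**Theorem 1:** Assume (A1)–(A3). From some iteration on, the vector computed in Step 3 equals a fixed vector $w^\star$. With probability one, $w^\star$ is a strict local maximum point of $f$ on the unit sphere and, if no sample is zero, the procedure stops and outputs it.

*Proof:* Firstly, let $v\neq 0$ and $v'$ be consecutive sums. The polarities in $v'$ agree with the signs of all nonzero $v^Tx_i$, and by (A2) this holds even if Step 4b intervenes. So (1) gives $v^Tv'=f(v)\ge v^Tv$, and therefore

$$\|v'\|^2\ \ge\ \|v\|^2+\|v'-v\|^2. \tag{2}$$

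With (A1), this shows that no sum is zero. There are at most $2^n$ different sums, so we may *take $v$ to be a longest sum of the run*. By (2), every later sum equals $v$. This proves convergence to $w^\star=v/\|v\|$.

Secondly, from then on Step 4a cannot apply twice in a row. An iteration in which it does not apply starts from $w^\star$, so $s(w^\star)=v$. Suppose that $w^{\star T}x_j=0$ for some $x_j\ne0$. Then Step 4b is repeated forever at $w^\star$, and by (A3) it almost surely produces a vector $u$ with $u^Tx_j<0$. Since $p_j(w^\star)=+1$, (1) gives

$$u^Tv<f(u)=u^Ts(u). \tag{3}$$

So the next sum $s(u)$ differs from $v$, a contradiction.

Thus, almost surely, $w^\star$ is orthogonal to no nonzero sample, and Step 4c is reached if no sample is zero. Every unit vector $u\ne w^\star$ close enough to $w^\star$ then has the same polarities as $w^\star$, so

$$f(u)=u^Tv<\|v\|=f(w^\star). \tag{4}$$

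This completes the proof. ■

Note that a zero sample is orthogonal to every vector, so Step 4c is unreachable in its presence. The restriction in the stopping claim is therefore necessary. Deleting zero samples changes neither $f$ nor $s$.

### B. Example

Consider the centered samples given by the columns of

$$X=\begin{bmatrix}-1&1&0\\0&-1&1\end{bmatrix},$$

and let $w(0)=[1,0]^T$. The first sum is $[2,0]^T$, which is orthogonal to $x_3$, so Step 4b is invoked. Write the perturbed vector as $u=[\cos\theta,\sin\theta]^T$ with $|\theta|<\pi/4$.

If $\theta>0$, the objective function drops from $2$ to $2\cos\theta$, while the sum remains $[2,0]^T$. Hence arbitrarily small perturbations can break the monotonicity of $f(w(t))$, although (2) still holds.

If $\theta<0$, then $f(u)=2\cos\theta+2|\sin\theta|>2$. The sum becomes $[2,-2]^T$, and the procedure stops at $[1,-1]^T/\sqrt2$.

The example also shows that a condition such as (A3) is needed. If every perturbation has a positive second coordinate, Step 3 returns $[1,0]^T$ forever, and this is not a local maximum point.

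### C. Perturbations of unbounded size

A "small random vector" may also be read as a Gaussian vector of small variance, which can violate (A2). This reading is covered by taking the longest sum that *recurs*.

**Theorem 2:** Assume (A1) and that no sample is zero. Let the perturbations be independent, with a common density that is positive near the origin. Then, with probability one, the procedure stops at a strict local maximum point of $f$ on the unit sphere.

*Proof:* Almost surely, every perturbed vector $u$ is defined and has $u^Ts(u)=f(u)>0$. Since (2) holds across Step 4a, no sum is zero.

Consider the finitely many pairs $(w,j)$ in which $w$ is a normalized signed sum and $w^Tx_j=0$. Call a perturbation of $w$ *good for $j$* if it satisfies (A2) and $\Delta w^Tx_j<0$. These perturbations include an open half-ball at the origin, so they have positive probability. Thus, almost surely, for every such pair in which $w$ is perturbed infinitely often, infinitely many of these perturbations are good for $j$.

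Suppose the run is infinite. Discard an initial segment so that every remaining sum occurs infinitely often. Let $v$ be a longest remaining sum, and put $w=v/\|v\|$. If an iteration producing $v$ ends in Step 4a, then by (2) the next one produces $v$ again and ends in Step 4b. So $w$ is perturbed infinitely often, $s(w)=v$, and $w^Tx_j=0$ for some $j$. After a perturbation that is good for $j$, the next sum equals $v$ by (2) and differs from $v$ by (3), a contradiction.

Hence the procedure stops almost surely. Its output satisfies $w^\star=s(w^\star)/\|s(w^\star)\|$ and is orthogonal to no sample, so (4) applies with $v=s(w^\star)$. ■

## IV. Comparison with earlier proofs

The finite convergence arguments of [1]–[3], for a single projection vector, correspond to the first paragraph of the proof of Theorem 1.

| Proof | Ingredients for finite convergence | Covers the effect of Step 4b |
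|---|---|---|
| [1], Theorem 1 | Optimality of the polarities, the Cauchy–Schwarz inequality, monotonicity of $f$, finiteness (the equality case needed to exclude cycles is left implicit) | No |
| [2], Theorem 1 | Reformulation on a polytope, two interlaced monotone sequences of norms, finiteness | No |
| [3], Theorems 3.1 and 3.2 | Monotonicity of $f$, a subgradient inequality, a quadratic increase estimate with a uniform constant, finiteness | No |
| Theorem 1 above | Optimality of the polarities, applied to a longest sum | Yes |

The saving comes from working with the unnormalized sums. The alternation between optimizing the polarities and optimizing the direction reduces to the single relation $v^Tv'\ge v^Tv$. No equality case remains to be examined, and perturbed and unperturbed iterations need not be distinguished.

The second paragraph of the proof supplies the step missing from [1], namely that the perturbations do remove the zero projections. The third paragraph is the argument of [1], and no simplification is claimed for it. The works [2] and [3] also contain rates and results for other settings, which are not addressed here.

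## V. Conclusion

The convergence of PCA-L1 follows from one observation: under small perturbations, a longest sum of the run can only be followed by itself. A zero projection of a nonzero sample would eventually allow a random perturbation to change that sum, so almost surely none remains. Under (A1)–(A3), the limit is therefore almost surely a strict local maximum point, and the procedure stops there if no sample is zero.
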